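# The Worst-Case Triggering Threshold for Saddle Avoidance in Distributed SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the triggering threshold $\tau_k$ of the DETSGRAD algorithm of George and Gurram can be raised before gradient noise stops protecting it from strict saddle points. We assume Lipschitz local losses with Lipschitz gradients, a $C^3$ average loss, and bounded nondegenerate noise. The gradient and consensus step-sizes are $\alpha_k\asymp k^{-\delta_2}$ and $\beta_k\asymp k^{-\delta_1}$ with $0<\delta_1<\delta_2\le1$, and $\tau_k$ decreases to zero no faster than $1/k$. For $\delta_1\le\delta_2/2$, strict saddles are avoided almost surely, on every connected graph and from every initial state, if
$$\sum_k\alpha_k\exp(-C\tau_k^2/\alpha_k)=\infty\quad\text{for all }C>0.$$
If this test fails, then every connected graph with a node of degree at least five carries a smooth problem on which the algorithm, started at a strict saddle, converges to it with any prescribed probability below one. On such graphs, with $\tau_k\asymp k^{-\delta_3}$, avoidance holds for all problems and initial states exactly when $\delta_1\le\delta_2/2\le\delta_3$. The example for $\delta_1>\delta_2/2$ with small thresholds uses local losses that are not twice differentiable.

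## I. Introduction

When networked devices train a common model, exchanging parameters can cost more than computing gradients. Event-triggered communication lowers this cost by letting an agent stay silent until its model has moved by a prescribed threshold. Its neighbors meanwhile use the last model they received. George and Gurram [1] combined this mechanism with stochastic gradient descent (SGD), using a threshold proportional to the step-size $\alpha_k$. They proved that the gradient of a non-convex loss vanishes in mean square, and left the avoidance of saddle points as an open question.

A designer would like the threshold to be as large as possible, and the first-order guarantees tolerate thresholds far larger than $\alpha_k$. We show that saddle avoidance imposes a stricter limit, and we locate it exactly in the worst case. Beyond the limit, the stale models of silent agents can hold the whole network at a saddle while the noise continues to act.

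## II. Related work

### A. Event-Triggered SGD

SPARQ-SGD [2], EventGraD [3] and event-triggered gossip [4] also broadcast when a model deviation crosses a threshold. Their non-convex guarantees, like those of [1], concern gradient norms and do not distinguish minima from saddles.

### B. Saddle Avoidance in Stochastic Approximation

Almost sure avoidance of unstable equilibria goes back to Pemantle [5] and to Brandière and Duflo [6]. The closest results to our avoidance theorem are due to Raimond and Tarrès [7]. Their Theorem 2.2.4 allows a square-summable bias in the update direction. Their Proposition 2.2.2, for repulsive drifts, also allows a bias $O(\alpha_k^\nu)$ with $\nu>1/2$. Together with a consensus estimate, their results already give avoidance for the original threshold and step-sizes of [1] in our setting.

We treat less general noise and step-sizes than [7], but reach a bias of order $\sqrt{\alpha_k}$ and beyond. Our use of the distance to a center-stable manifold, in a two-stage escape argument, follows [5]–[7]. Recent work weakens the excitation and smoothness hypotheses [8], and gives bounded-noise counterexamples for nonsmooth objectives [9].

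### C. Saddle Avoidance over Networks

Second-order guarantees with communication at every step appear in [10]–[12]. Swenson, Murray, Poor and Kar [12] study the recursion used here without triggering. They prove avoidance of nondegenerate saddles when each local loss is $C^3$, under further technical conditions.

### D. Contribution

Under Assumptions 1–4 below, we make three contributions.

1. We give a series test that guarantees saddle avoidance on every connected graph.
2. For $\delta_1\le\delta_2/2$, which includes all step-sizes allowed in [1], we show that the test is necessary on graphs of maximum degree at least five. The example is quadratic near the saddle and starts there.
3. We show that the restriction $\delta_1\le\delta_2/2$ is needed even for the original threshold. This example attracts a ball of initial states, and its local losses have Lipschitz gradients but are not $C^2$.

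### Notation

The Euclidean norm is $\|\cdot\|$ and the $\ell_1$ norm is $\|\cdot\|_1$. The graph has $n\ge2$ nodes, neighbor sets $\mathcal N_i$ and Laplacian $\mathcal L$. The smallest positive and the largest eigenvalues of $\mathcal L$ are $\lambda_2$ and $\lambda_n$. For a stacked vector $\mathbf w=(w_1,\dots,w_n)$, put $\bar w=\frac1n\sum_iw_i$ and $\tilde{\mathbf w}=(w_i-\bar w)_i$. The Laplacian acts on stacked vectors blockwise. Unnumbered constants $C$ may change from line to line.

## III. Distributed machine learning

Agent $i$ holds a loss $f_i:\mathbb R^d\to\mathbb R$, and the network minimizes $f=\frac1n\sum_if_i$. A *strict saddle* is a critical point of $f$ at which the Hessian has a negative eigenvalue.

**Assumption 1.** Each $f_i$ is bounded below, is Lipschitz, and has a Lipschitz gradient. The average $f$ is $C^3$.

At time $k$, agent $i$ observes $\nabla f_i(w_i(k))+\xi_i(k)$. Let $\mathcal F_k$ be generated by the noise before time $k$.

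**Assumption 2.** The vectors $\xi_i(k)$ are uniformly bounded, $\mathbb E[\xi_i(k)\mid\mathcal F_k]=0$, and $\mathbb E[\bar\xi_k\bar\xi_k^\top\mid\mathcal F_k]\succeq\sigma_0^2I$ for some $\sigma_0>0$.

A *problem* is a choice of losses and noise satisfying these two assumptions. The third derivative of $f$ and the boundedness and nondegeneracy of the noise are additional to the hypotheses of [1].

## IV. Distributed event-triggered SGD

From a deterministic initial state, DETSGRAD iterates
$$
w_i(k+1)=w_i(k)-\beta_k\sum_{j\in\mathcal N_i}\big(\hat w_i(k)-\hat w_j(k)\big)-\alpha_k\big(\nabla f_i(w_i(k))+\xi_i(k)\big).\tag{1}
$$
The broadcast copies satisfy $\hat w_i(0)=w_i(0)$ and
$$
\hat w_i(k)=\begin{cases}w_i(k),&\|w_i(k)-\hat w_i(k-1)\|_1\ge\tau_k,\\ \hat w_i(k-1),&\text{otherwise.}\end{cases}\tag{2}
$$
The error $e_i(k)=w_i(k)-\hat w_i(k)$ therefore obeys $\|e_i(k)\|_1<\tau_k$.

**Assumption 3.** The graph is undirected and connected, and
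$$\alpha_k=a(k+1)^{-\delta_2},\qquad\beta_k=b(k+1)^{-\delta_1},$$
where $a>0$, $0<b<1/\lambda_n$ and $0<\delta_1<\delta_2\le1$.

Call a positive sequence $s_k$ *regular* if it is non-increasing, tends to zero, and $(k+1)s_k$ is non-decreasing.

**Assumption 4.** The threshold sequence $\tau_k$ is regular.

In [1], $\tau_k=\upsilon_0\alpha_k$ and $\delta_1<\delta_2/3$. We write
$$\gamma_k=\alpha_k/\beta_k,\qquad t_k=\sum_{j<k}\alpha_j.$$
The sequences $\alpha_k$, $\sqrt{\alpha_k}$ and $\gamma_k$ are regular, as are sums of regular sequences.

## V. Convergence analysis

We first give a sufficient condition for avoidance (Theorem 1). Theorems 2 and 3 show what happens when the threshold or the ratio $\gamma_k$ is too large. Theorem 4 combines these into a characterization. All proofs are in the supplementary material.

Call a regular sequence $s_k$ *subcritical* if
$$
\sum_k\alpha_k\exp(-Cs_k^2/\alpha_k)=\infty\quad\text{for every }C>0,\tag{3}
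$$
and *supercritical* otherwise. This resembles the classical tests associated with the law of the iterated logarithm.

**Theorem 1.** *Under Assumptions 1–4, suppose that $\tau_k+\gamma_k$ is subcritical. Then, from every initial state, the probability that some $w_i(k)$ converges to a strict saddle is zero.*

The saddles may be degenerate or non-isolated. The proof uses the trigger only through $\|e_i(k)\|_1\le\tau_k$. The next result shows that, for the actual rule (2), nothing is lost by this in the worst case.

**Theorem 2.** *Under Assumptions 3–4, suppose that some node has degree at least five, $\tau_k$ is supercritical, and $\gamma_k=O(\tau_k)$. For every $p\in(0,1)$ there exist a problem on $\mathbb R^2$ with $C^\infty$ local losses and a nondegenerate strict saddle at $0$, a constant $\eta>0$, and an event of probability at least $1-p$ on which the following holds. If all agents start at a common point $c$, then*
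$$
\max_i\|w_i(k)\|_1\le2\tau_k\quad\text{for every }k\text{ such that }\|c\|_1\le\eta\tau_k.\tag{4}
$$
*In particular, for $c=0$, all agents converge to the saddle with probability at least $1-p$.*

For $c\ne0$ the conclusion is a delay. If $\tau_k\asymp k^{-\delta_3}$, the bound (4) lasts for order $\|c\|_1^{-1/\delta_3}$ iterations.

**Theorem 3.** *Under Assumptions 3–4, suppose that $\delta_1>\delta_2/2$ and $\tau_k=O(\gamma_k)$. For every $p\in(0,1)$ there is a problem on $\mathbb R^2$ with a nondegenerate strict saddle at $0$ such that, from every initial state with $\max_i\|w_i(0)\|\le1$, all agents converge to $0$ with probability at least $1-p$.*

In this example $f$ is $C^\infty$, but two local losses are not $C^2$, so there is no conflict with [12].

Say that a graph and schedule are *safe* if convergence to a strict saddle has probability zero for every problem and every initial state.

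**Theorem 4.** *Let Assumptions 3–4 hold on a graph of maximum degree at least five.*

*(a) If $\delta_1\le\delta_2/2$, the schedule is safe if and only if $\tau_k$ is subcritical.*

*(b) If $\tau_k\asymp k^{-\delta_3}$ with $0<\delta_3\le1$, the schedule is safe if and only if $\delta_1\le\delta_2/2\le\delta_3$.*

By (S2) below, $\tau_k$ is subcritical if $\tau_k^2=o(\alpha_k\log t_k)$. It is supercritical if $\liminf\tau_k^2/(\alpha_k\log t_k)>0$. The boundary in part (a) is thus of order
$$
\sqrt{\frac{\log k}{k^{\delta_2}}}\quad(\delta_2<1),\qquad\qquad\sqrt{\frac{\log\log k}{k}}\quad(\delta_2=1).
$$
Thresholds of exactly this order are unsafe.

The first-order analysis does not detect this boundary. Lemma S2 and the descent inequality give
$$
\mathbb Ef(\bar w_{k+1})\le\mathbb Ef(\bar w_k)-\tfrac{\alpha_k}2\mathbb E\|\nabla f(\bar w_k)\|^2+C\alpha_k(\tau_k+\gamma_k)^2+C\alpha_k^2 .
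$$
With the step-sizes of [1], the series $\sum_k\alpha_k\mathbb E\|\nabla f(\bar w_k)\|^2$ therefore converges whenever $\delta_3>(1-\delta_2)/2$. This summability is what yields the rate in [1, Theorem 5]. For $(1-\delta_2)/2<\delta_3<\delta_2/2$, that rate survives while saddle avoidance can fail.

## VI. Application to heterogeneous losses

We now describe the two problems. Points of $\mathbb R^2$ are written $(u,v)$. In each problem, all losses are multiplied by one smooth compactly supported function that equals one on a sufficiently large ball. This gives Assumption 1 and leaves the trajectories under study unchanged.

### A. A trap created by stale copies

Let agent 1, the *hub*, have degree $D\ge5$. With constants $h,\zeta>0$ and $A=\frac{11}{10}Dh$, set
$$
f_1=-\tfrac A2u^2-D\zeta v,\qquad f_j=\tfrac h2(u^2+v^2)+\zeta v\quad(j\in\mathcal N_1).\tag{5}
$$
These agents have independent noise, uniform on $\{-\sigma,\sigma\}^2$. Every other agent has zero loss and zero noise. Then $f=\frac{Dh}{2n}(v^2-u^2/10)$ has a strict saddle at the origin.

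Only the hub will ever broadcast after time zero. It is pulled toward its neighbors' initial copies, and its outward gradient is passed to those neighbors, whose convex losses absorb it. Since $A>Dh$, a hub that stayed near its threshold would push the neighbors past theirs. We prove that its error in the unstable coordinate averages at most about half the threshold. The linear terms in $v$ prevent the hub from lingering near an unstable balance point without broadcasting.

For $\delta_1\le\delta_2/2$, Theorem 1 shows that the original threshold $\upsilon_0\alpha_k$ avoids this saddle from the same initial state. The enlarged threshold is therefore the cause of the trap.

### B. A trap created by weak consensus

Let $\chi$ be smooth with $\chi(s)=\operatorname{sign}s$ for $|s|\ge1$. Define $g(u,v)=\frac12u^2\chi(v/|u|)$ and $g(0,v)=0$. This function is positively homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. With $\theta=(1,-1,0,\dots,0)^\top$ and $h=1+2/a$, set
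$$
f_i=\tfrac h2(v^2-u^2)+nh\,\theta_i\,g(u,v)-\zeta(\mathcal L\theta)_i\,v.\tag{6}
$$
All agents have independent noise, uniform on $\{-1,1\}^2$. The average is $f=\frac h2(v^2-u^2)$. The linear terms keep agents 1 and 2 on opposite sides of the saddle, at distance of order $\gamma_k$. At those positions the two $g$ terms add positive curvature instead of cancelling.

## VII. Conclusion

Under bounded nondegenerate noise and the step-sizes of [1], the threshold of DETSGRAD can be raised from order $\alpha_k$ to any regular sequence that is $o(\sqrt{\alpha_k\log t_k})$ without losing saddle avoidance. On graphs of maximum degree at least five, (3) is the exact worst-case condition. We have not settled necessity on graphs of smaller degree, including the ring used in [1]. We also do not know whether large thresholds alone can trap an open set of initial states permanently when the step-size is small.

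## References

[1] J. George and P. Gurram, "Distributed deep learning with event-triggered communication," arXiv:1909.05020, 2019.

[2] N. Singh, D. Data, J. George and S. Diggavi, "SPARQ-SGD: Event-triggered and compressed communication in decentralized stochastic optimization," arXiv:1910.14280, 2019.

[3] S. Ghosh, B. Aquino and V. Gupta, "EventGraD: Event-triggered communication in parallel machine learning," arXiv:2103.07454, 2021.

[4] Z. Zhai, X. Yuan, W. Ni, X. Wang, R. Zhang and G. Y. Li, "Event-triggered gossip for distributed learning," arXiv:2602.19116, 2026.

[5] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.* 18, 1990.

[6] O. Brandière and M. Duflo, "Les algorithmes stochastiques contournent-ils les pièges?," *Ann. Inst. H. Poincaré Probab. Statist.* 32, 1996.

[7] O. Raimond and P. Tarrès, "Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes," arXiv:2311.02978, 2023.

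[8] J. Qiu, B. Ma, A. Milzarek and J. Zhang, "Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov-Perron framework," arXiv:2608.03001, 2026.

[9] S. Li and J. Hu, "Stochastic subgradient descent at sharply repulsive points: A bounded noise counterexample and Gaussian noise avoidance," arXiv:2610.07777, 2026.

[10] A. Daneshmand, G. Scutari and V. Kungurtsev, "Second-order guarantees of distributed gradient algorithms," arXiv:1809.08694, 2018.

[11] S. Vlaski and A. H. Sayed, "Distributed learning in non-convex environments, Part II: Polynomial escape from saddle-points," arXiv:1907.01849, 2019.

[12] B. Swenson, R. Murray, H. V. Poor and S. Kar, "Distributed stochastic gradient descent: Nonconvexity, nonsmoothness, and convergence to local minima," arXiv:2003.02818, 2020.

[13] M. W. Hirsch, C. C. Pugh and M. Shub, *Invariant Manifolds*, Lecture Notes in Mathematics 583, Springer, 1977.

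---

# Supplementary Material

## S1. Useful Lemmas

Every regular sequence satisfies
$$
s_{k+1}\ge e^{-1/(k+1)}s_k\ge e^{-\alpha_k/a}s_k\ge(1-\alpha_k/a)s_k.\tag{S1}
$$
Let $k^{(l)}=\min\{k:t_k\ge l\}$ and $I_l=[k^{(l)},k^{(l+1)})$. For large $l$ we have $\frac12\le\sum_{k\in I_l}\alpha_k\le2$. By (S1), a regular sequence then varies by a factor at most $e^{2/a}$ on $[k^{(l)},k^{(l+1)}]$. Hence $s_k$ is subcritical if and only if
$$
\sum_l\exp\big(-Cs_{k^{(l)}}^2/\alpha_{k^{(l)}}\big)=\infty\quad\text{for every }C>0.\tag{S2}
$$
In particular, $s_k^2/\alpha_k\to\infty$ for every supercritical sequence.

**Lemma S1.** *Let $s_k$ be regular and $z_k\ge0$. Suppose that $z_{k+1}\le(1-c_k)z_k+c_kBs_k$ and $2/(k+1)\le c_k\le1$ for $k_0\le k<m$. Then $z_k\le Ms_k$ for $k_0\le k\le m$, where $M=\max\{2B,z_{k_0}/s_{k_0}\}$.*

*Proof.* If $z_k\le Ms_k$, then $z_{k+1}\le M(1-c_k/2)s_k\le Ms_{k+1}$ by (S1). ∎

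**Lemma S2.** *Under Assumptions 1–4, there is a deterministic $C$ such that $\|\tilde{\mathbf w}_k\|\le C(\tau_k+\gamma_k)$ and*
$$
\bar w_{k+1}=\bar w_k-\alpha_k\big(\nabla f(\bar w_k)+\bar\xi_k+\rho_k\big),\qquad\|\rho_k\|\le C(\tau_k+\gamma_k).
$$

*Proof.* Substitute $\hat w_i=w_i-e_i$ in (1). Since gradients and noise are bounded,
$$\|\tilde{\mathbf w}_{k+1}\|\le(1-\lambda_2\beta_k)\|\tilde{\mathbf w}_k\|+C\beta_k(\tau_k+\gamma_k).$$
As $\delta_1<1$, Lemma S1 applies from some index on and gives the first claim. Averaging (1) cancels the consensus term. The Lipschitz continuity of the gradients then gives the second claim. ∎

**Lemma S3.** *Let $s_k$ be supercritical, $h\ge1+1/a$ and $h\alpha_{k_0}\le\frac12$. For independent uniform signs $\epsilon_k$, define $\nu_{k_0}=0$ and $\nu_{k+1}=(1-h\alpha_k)\nu_k-\alpha_k\epsilon_k$. Then $\sup_k|\nu_k|/s_k<\infty$ almost surely.*

*Proof.* We have $\mathbb E\nu_k^2\le\alpha_k$ by induction, because
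$$(1-h\alpha_k)^2\alpha_k+\alpha_k^2\le\alpha_k(1-\alpha_k/a)\le\alpha_{k+1}.$$
Fix a large $l$ and put $m=k^{(l+1)}$. The process $Z_k=\nu_k\prod_{j=k}^{m-1}(1-h\alpha_j)$, $k_0\le k\le m$, is a martingale. Its squared increments are deterministic and sum to $\mathbb E\nu_m^2\le\alpha_{k^{(l)}}$. Hoeffding's maximal inequality gives
$$
\mathbb P\Big(\max_k|Z_k|\ge Bs_{k^{(l)}}\Big)\le2\exp\big(-B^2s_{k^{(l)}}^2/(2\alpha_{k^{(l)}})\big).
$$
For large $B$ these probabilities are summable in $l$, since (S2) fails. For $k\in I_l$, the product defining $Z_k$ is at least $e^{-4h}$, and $s_{k^{(l)}}\le e^{2/a}s_k$. The Borel–Cantelli lemma completes the proof. ∎

## S2. Proof of Theorem 1

Put $r_k=\tau_k+\gamma_k+\sqrt{\alpha_k}$. This sequence is subcritical, since $r_k^2\le2(\tau_k+\gamma_k)^2+2\alpha_k$.

**Step 1: local coordinates.** Translate a given strict saddle to the origin. Write $w=(w^+,w^-)\in E^+\oplus E^-$, where $E^+$ is spanned by the eigenvectors of $-\nabla^2f(0)$ with positive eigenvalues and $E^-$ is its orthogonal complement.

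We use the center-stable manifold theorem [13] for the $C^2$ vector field $-\nabla f$. It gives a $C^2$ map $\varphi$ from a neighborhood of $0$ in $E^-$ into $E^+$, with $\varphi(0)=0$ and $D\varphi(0)=0$, whose graph is tangent to the field.

Let $\psi(w)=w^+-\varphi(w^-)$. The function $-D\psi(w)\nabla f(w)$ vanishes on the graph. Integrating its $w^+$-derivative from the graph to $w$ gives
$$-D\psi(w)\nabla f(w)=B(w)\psi(w),$$
where $B$ is continuous and $B(0)=-\nabla^2f(0)|_{E^+}$ is positive definite. Choose a closed ball $U$ about $0$ and $\mu>0$ such that $\psi$ is $C^2$ on a neighborhood of $U$ and $z^\top B(w)z\ge\mu\|z\|^2$ on $U$.

Let $\Pi$ be the projection onto $U$. Define $\psi_k=\psi(\Pi\bar w_k)$ and $N_k=-D\psi(\Pi\bar w_k)\bar\xi_k$. The $N_k$ are bounded martingale differences. Fix a unit vector $q\in E^+$. Since $D\psi=[I,-D\varphi]$, we have $\|D\psi^\top q\|\ge1$, and so
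$$\mathbb E[(q^\top N_k)^2\mid\mathcal F_k]\ge\sigma_0^2.$$
Lemma S2 and Taylor's formula give, for all sufficiently large $k$ with $\bar w_k\in U$,
$$
\psi_{k+1}=\psi_k+\alpha_k\big(B(\bar w_k)\psi_k+N_k+\rho_k'\big),\qquad\|\rho'_k\|\le C_0r_k.\tag{S3}
$$
The second-order Taylor remainder is $O(\alpha_k^2)$ and is included in $\alpha_k\rho_k'$.

Fix a large $k_0$ and let $\Omega=\{\bar w_k\in U\text{ for all }k\ge k_0\}$. We show that $\mathbb P(\Omega)=0$.

**Step 2: escape from distance $Rr_s$.** Fix $s\ge k_0$. Let $q_k=\psi_k/\|\psi_k\|$, with $q_k=q$ if $\psi_k=0$. On $\Omega$, for $k\ge s$,
$$
\|\psi_{k+1}\|\ge q_k^\top\psi_{k+1}\ge(1+\mu\alpha_k)\|\psi_k\|+\alpha_kq_k^\top N_k-C_0\alpha_kr_s.
$$
Put $P_k=\prod_{j=s}^{k-1}(1+\mu\alpha_j)$. Then $P_k\to\infty$, and $\sum_{j\ge s}\alpha_j/P_{j+1}=1/\mu$ by telescoping. Thus, on $\Omega$,
$$
\frac{\|\psi_k\|}{P_k}\ge\|\psi_s\|-\frac{C_0r_s}\mu+\sum_{j=s}^{k-1}\frac{\alpha_jq_j^\top N_j}{P_{j+1}}.
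$$
The last sum is a martingale whose variance given $\mathcal F_s$ is at most $C\alpha_s\le Cr_s^2$. By Kolmogorov's inequality, there is $R\ge4C_0/\mu$, independent of $s$, such that this martingale stays above $-Rr_s/4$ with conditional probability at least $\frac12$.

If this happens, $\Omega$ holds and $\|\psi_s\|\ge Rr_s$, then $\|\psi_k\|\ge P_kRr_s/2\to\infty$. This is impossible, since $\psi$ is bounded on $U$. Hence
$$
\mathbb P(\Omega\mid\mathcal F_s)\le\tfrac12\quad\text{on }\{\|\psi_s\|\ge Rr_s\}.\tag{S4}
$$

**Step 3: this distance is reached infinitely often.** For large $l$, abbreviate $\alpha=\alpha_{k^{(l)}}$ and $r=r_{k^{(l)}}$, and let
$$X_l=\sum_{k\in I_l}\alpha_kq^\top N_k.$$
Suppose that $\Omega$ holds and $\|\psi_k\|<Rr_k$ throughout $[k^{(l)},k^{(l+1)}]$. Summing (S3) gives $|X_l|\le C_1r$, with $C_1$ independent of $l$.

Write $\mathbb E_l$ and $\mathbb P_l$ for conditioning on $\mathcal F_{k^{(l)}}$. Set $\lambda=Mr/\alpha$, where the constant $M\ge1$ is chosen below. Since $\lambda\alpha=Mr\to0$, we have $2\lambda\alpha_k|q^\top N_k|\le1$ on $I_l$ for large $l$. Also $\sum_{k\in I_l}\alpha_k^2\asymp\alpha$. Apply $1+x+x^2/4\le e^x\le1+x+x^2$, valid for $|x|\le1$, and condition successively. This gives
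$$
\mathbb E_le^{\lambda X_l}\ge e^{c_2\lambda^2\alpha},\qquad\mathbb E_le^{2\lambda X_l}\le e^{C_2\lambda^2\alpha},
$$
where $c_2,C_2>0$ do not depend on $M$ or $l$.

By the Paley–Zygmund inequality, the event $e^{\lambda X_l}\ge\frac12\mathbb E_le^{\lambda X_l}$ has conditional probability at least $\frac14e^{-C_2\lambda^2\alpha}$. On this event,
$$X_l\ge c_2\lambda\alpha-1/\lambda\ge(c_2M-1)r,$$
because $\alpha\le r^2$. Choose $M$ with $c_2M-1>C_1$. Then
$$
\mathbb P_l(X_l>C_1r)\ge\tfrac14\exp(-C_2M^2r^2/\alpha).
$$
By (S2), these lower bounds have infinite sum. Lévy's conditional Borel–Cantelli lemma shows that $X_l>C_1r_{k^{(l)}}$ infinitely often, almost surely. Consequently $\|\psi_k\|\ge Rr_k$ infinitely often, almost surely on $\Omega$.

**Step 4: conclusion.** Martingale convergence gives $\mathbb P(\Omega\mid\mathcal F_k)\to1$ almost surely on $\Omega$. Together with (S4) and Step 3, this forces $\mathbb P(\Omega)=0$.

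The interiors of countably many balls $U$ cover all strict saddles. If an agent converges to a strict saddle, then so does $\bar w_k$, by Lemma S2, and it eventually stays in one of these balls. A countable union over the balls and over $k_0$ finishes the proof. ∎

## S3. Proof of Theorem 2

We use (5), with the cutoff equal to one on $\{\|w\|_1\le3\tau_0\}$. Superscripts $u,v$ denote coordinates. The constants in $O(\varepsilon)$ and $O(\varepsilon\tau_k)$ are absolute. Parameters are chosen in the following order:

1. a small absolute constant $\varepsilon$, and $h=(1+1/a)/\varepsilon$;
2. a large index $k_0$, and then a small $\zeta>0$;
3. a large index $k_1\ge k_0$;
4. small $\sigma,\eta>0$, so that $\bar\sigma=2\sigma+A\eta\tau_0$ is at most $\zeta$ and as small as required below.

Since $\gamma_k\to0$ and $\gamma_k=O(\tau_k)$, we can arrange that for $k\ge k_0$,
$$
(3D+1)\beta_k\le\varepsilon,\qquad\gamma_k\big((2A+2/a)\tau_k+(D+1)\zeta\big)\le\varepsilon\tau_k.\tag{S5}
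$$
In particular, $A\gamma_k\le\varepsilon$ and $h\alpha_k\le\frac12$ for such $k$.

Fix $K$ with $\|c\|_1\le\eta\tau_K$. Write $x_k=w_1(k)-c$, $\hat x_k=\hat w_1(k)-c$ and $e_k=x_k-\hat x_k$. For a neighbor $j$ of the hub, write $y_k=w_j(k)-c$. As long as only the hub has broadcast after time zero and all models lie where the cutoff equals one, the agents outside $\{1\}\cup\mathcal N_1$ stay at $c$, and
$$
\begin{aligned}
x_{k+1}&=x_k-D\beta_k\hat x_k+\alpha_k\big[(Ax_k^u,\,D\zeta)-\omega_k\big],\\
y_{k+1}&=y_k+\beta_k\hat x_k-\alpha_k\big[hy_k+(0,\zeta)+\omega_k'\big].
\end{aligned}\tag{S6}
$$
Here $\omega_k=\xi_1(k)-(Ac^u,0)$ and $\omega'_k=\xi_j(k)+hc$. Both have $\ell_1$ norm at most $\bar\sigma$.

Define $\nu_{k_0}=0$ and $\nu_{k+1}=(1-h\alpha_k)\nu_k-\alpha_k\omega_k$. Define $\nu'_k$ from $\omega'_k$ in the same way. The terms involving $c$ contribute at most $A\|c\|_1/h$ to each. The remaining terms are $\sigma$ times processes covered by Lemma S3. For small $\sigma$ and $\eta$, there is therefore an event of probability at least $1-p$, not depending on $c$ or $K$, on which
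$$
\|\nu_k\|_1,\ \|\nu'_k\|_1\le\varepsilon\tau_k\qquad(k_0\le k\le K)\tag{S7}
$$
for all neighbors simultaneously. The rest of the proof is deterministic on this event.

We prove by induction on $m\le K$ that
$$
\|x_m\|_1\le(1+\varepsilon)\tau_m,\qquad\|y_m\|_1<\tau_m\ \text{ for every neighbor}.\tag{S8}
$$
These bounds keep the neighbors silent and imply (4). Assume that they hold before time $m$, so that (S6) is valid for $k<m$.

**Step 1: the initial phase and the hub.** The copy $\hat x_k$ is a current or past value of $x$. Whatever the broadcast times, (S6) therefore gives
$$
\|x_k\|_1+\|y_k\|_1\le C_k\zeta,\qquad|x_k^u|+|\hat x_k^u|\le C_k\bar\sigma,
$$
where $C_k$ does not depend on $\zeta$ or $\bar\sigma$. Choose $\zeta$ so that $\|x_k\|_1+\|y_k\|_1\le\varepsilon\tau_k$ for $k\le k_0$. This settles $m\le k_0$. Once $k_1$ is fixed, choose $\bar\sigma$ so that
$$
|e_k^u|\le\varepsilon\tau_k\qquad(k\le2k_1,\ k<m).\tag{S9}
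$$

Now let $m>k_0$. For $k_0\le k<m$, (S5), (S6) and (S1) give
$$
\begin{aligned}
\|x_{k+1}\|_1&\le(1-D\beta_k)(1+\varepsilon)\tau_k+D\beta_k\tau_k+\alpha_k\big(2A\tau_k+(D+1)\zeta\big)\\
&\le(1+\varepsilon)\tau_k-2\alpha_k\tau_k/a\le(1+\varepsilon)\tau_{k+1}.
\end{aligned}
$$
This proves the first part of (S8). Since $\|\hat x_k\|_1\le3\tau_k$, we also have
$$
\|x_{k+1}-x_k\|_1\le(3D+1)\beta_k\tau_k\le\varepsilon\tau_k.\tag{S10}
$$

**Step 2: the hub cannot remain silent for long.** Let $s\ge k_1$ and $J=\lfloor\varepsilon s/3\rfloor$. Suppose that $\hat x$ is constant on $[s,s+3J]$, where $s+3J<m$. Then $x^v$ varies by at most $2\tau_s$ on this range.

Sum the $v$-coordinate of the hub equation over $[s,s+J)$ and over $[s+2J,s+3J)$. Let $\Gamma_1,\Gamma_2$ be the ratios $\sum\alpha_k/\sum\beta_k$ over these two windows. We obtain
$$
|\hat x^v-\zeta\Gamma_i|\le\frac{2\tau_s}{J\beta_{2s}}+\bar\sigma\gamma_s,\qquad i=1,2.
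$$
Each $\Gamma_i$ is a weighted average of $\gamma_k$ over its window. Hence $\Gamma_1\ge\gamma_{s+J}$ and $\Gamma_2\le\gamma_{s+2J}$, and
$$
\zeta\,\frac{\gamma_{s+J}-\gamma_{s+2J}}{\gamma_s}\le\frac{4\tau_s}{J\beta_{2s}\gamma_s}+2\bar\sigma.
$$
As $s\to\infty$, the left side has a positive limit. The first term on the right tends to zero, because $s\alpha_s$ is bounded away from zero. For large $k_1$ and small $\bar\sigma$, this is a contradiction.

Partition $[0,m)$ into intervals $[s,s')$ at the hub's broadcast times. We have shown that $s'\le(1+\varepsilon)s$ if $s\ge k_1$, and that $s'\le2k_1$ if $s<k_1$.

**Step 3: the shape of the error between broadcasts.** Consider such an interval with $s\ge k_1$. By regularity, $\tau_k$ and $\gamma_k$ vary by a factor at most $1+\varepsilon$ on $[s,s']$.

Put $d_k=x_k^u-x_s^u$ for $s\le k\le s'$. Then $d_s=0$, $d_k=e_k^u$ for $k<s'$, and $|d_{s'}|\le(1+\varepsilon)\tau_s$ by (S10). Moreover,
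$$
d_{k+1}=(1+A\alpha_k)d_k+\alpha_k(Q_k-\omega_k^u),\qquad Q_k=(A-D/\gamma_k)x_s^u=(1+O(\varepsilon))Q_s.
$$
We solve this unstable recursion backward. With $z_k=\prod_{j=k}^{s'-1}(1+A\alpha_j)^{-1}$,
$$
d_k=z_kd_{s'}-\sum_{j=k}^{s'-1}\frac{z_k}{z_{j+1}}\alpha_j(Q_j-\omega_j^u),\qquad\sum_{j=k}^{s'-1}\frac{z_k}{z_{j+1}}\alpha_j=\frac{1-z_k}A.
$$
To bound the noise term, use $\alpha_j\omega_j=\nu_j-\nu_{j+1}-h\alpha_j\nu_j$. The factors $z_k/z_{j+1}$ decrease in $j$ and are at most one. Summation by parts and (S7) bound the noise term by $(2+h/A)\varepsilon\tau_s$. Thus
$$
d_k=z_kd_{s'}-(1+O(\varepsilon))\frac{Q_s(1-z_k)}A+O(\varepsilon\tau_s).
$$
Taking $k=s$ gives $Q_s(1-z_s)/A=z_sd_{s'}+O(\varepsilon\tau_s)$. Substitute this back, using $0\le1-z_k\le1-z_s$. The result is
$$
d_k=\ell_kd_{s'}+O(\varepsilon\tau_s),\qquad\ell_k=\frac{z_k-z_s}{1-z_s}.\tag{S11}
$$
The sequence $\ell_k$ increases from $\ell_s=0$ to $\ell_{s'}=1$.

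**Step 4: the error averages half the threshold.** For $k_0\le k<m$, let
$$\pi_k=h\alpha_k\prod_{j=k+1}^{m-1}(1-h\alpha_j).$$
On the interval of Step 3, the numbers $\mu_k=\ell_{k+1}-\ell_k=A\alpha_kz_k/(1-z_s)$ form a probability distribution. The ratio $\pi_k/\mu_k$ is non-increasing, because $(1-h\alpha_{k+1})(1+A\alpha_k)\ge1$. This last inequality follows from $A\ge2h$ and $h\alpha_k\le\frac12$.

Chebyshev's sum inequality, for the oppositely ordered sequences $\pi_k/\mu_k$ and $\ell_k$, now gives
$$
\frac{\sum_{k=s}^{s'-1}\pi_k\ell_k}{\sum_{k=s}^{s'-1}\pi_k}\le\sum_{k=s}^{s'-1}\mu_k\ell_k\le\frac12\sum_{k=s}^{s'-1}(\ell_{k+1}^2-\ell_k^2)=\frac12.
$$
With (S11), this yields $\sum\pi_k|e_k^u|\le(\frac12+O(\varepsilon))\sum\pi_k\tau_k$ over the interval. On intervals with $s<k_1$, restricted to $k\ge k_0$, the same bound follows from (S9).

The sum $\sum_{k=k_0}^{m-1}\pi_k\tau_k$ equals $F_m$, where $F_{k_0}=0$ and $F_{k+1}=(1-h\alpha_k)F_k+h\alpha_k\tau_k$. By (S1), $\tau_{k+1}\ge(1-\varepsilon h\alpha_k)\tau_k$, so induction gives $F_k\le\tau_k/(1-\varepsilon)$. Therefore
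$$
\sum_{k=k_0}^{m-1}\pi_k\tau_k\le\frac{\tau_m}{1-\varepsilon},\qquad\sum_{k=k_0}^{m-1}\pi_k|e_k^u|\le\big(\tfrac12+O(\varepsilon)\big)\tau_m.\tag{S12}
$$

**Step 5: the neighbors remain silent.** Put $\phi_k=1/(D-A\gamma_k)$ and
$$S_k=y_k+(\phi_kx_k^u,\ x_k^v/D).$$
The $u$-coordinate of the hub equation reads
$$x_{k+1}^u-x_k^u=-\beta_k\hat x_k^u/\phi_k+\alpha_k(Ae_k^u-\omega_k^u).$$
Hence $\hat x_k$ and $\zeta$ cancel in the increments of $S_k$:
$$
\begin{aligned}
S^u_{k+1}-S^u_k&=\alpha_k\big(-hy_k^u+\phi_kAe_k^u-\omega_k'^{\,u}-\phi_k\omega_k^u\big)+(\phi_{k+1}-\phi_k)x_{k+1}^u,\\
S^v_{k+1}-S^v_k&=\alpha_k\big(-hy_k^v-\omega_k'^{\,v}-\omega_k^v/D\big).
\end{aligned}
$$
By (S1) and (S5),
$$
|\phi_k-1/D|\le A\gamma_k\le\varepsilon,\qquad|\phi_{k+1}-\phi_k|\le A\gamma_k\alpha_k/a\le\varepsilon h\alpha_k,\qquad A\gamma_k\bar\sigma\le2\varepsilon h\tau_k.
$$
It follows that $S_k=y_k+x_k/D+O(\varepsilon\tau_k)$ and
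$$
S_{k+1}=(1-h\alpha_k)S_k+h\alpha_k\Big[\tfrac{11}{10}(e_k^u,0)+\frac{x_k}D+O(\varepsilon\tau_k)\Big]-\alpha_k\Big(\omega'_k+\frac{\omega_k}D\Big).
$$
Unroll this recursion from $k_0$ to $m$. The initial value contributes $O(\varepsilon\tau_m)$, by Step 1 and (S1). The last term contributes $\nu'_m+\nu_m/D=O(\varepsilon\tau_m)$. By (S12),
$$\|S_m\|_1\le\big(\tfrac{11}{20}+\tfrac1D+O(\varepsilon)\big)\tau_m.$$
Since $D\ge5$,
$$
\|y_m\|_1\le\big(\tfrac{11}{20}+\tfrac2D+O(\varepsilon)\big)\tau_m\le\big(\tfrac{19}{20}+O(\varepsilon)\big)\tau_m<\tau_m
$$
for a sufficiently small absolute $\varepsilon$. This completes the induction. ∎

## S4. Proof of Theorem 3

We analyze (6) without the cutoff and choose $\zeta$ large at the end. The Lipschitz constants of the gradients do not depend on $\zeta$. Since $\delta_1>\delta_2/2$, the sequence $\gamma_k$ is supercritical and $\gamma_k^2$ is regular.

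**Step 1: a reference trajectory.** Define $V_k\in\mathbb R^n$ by $V_0=0$ and
$$V_{k+1}=\big((1-h\alpha_k)I-\beta_k\mathcal L\big)V_k+\alpha_k\mathcal L\theta.$$
Because $\nabla g(0,v)=0$, the points $w_i^\circ(k)=(0,\zeta V_{k,i})$ solve (1) with no noise and no triggering error.

The vector $Z_k=V_k-\gamma_k\theta$ has zero mean and satisfies
$$Z_{k+1}=\big((1-h\alpha_k)I-\beta_k\mathcal L\big)Z_k+(\gamma_k-\gamma_{k+1}-h\alpha_k\gamma_k)\theta.$$
For large $k$, (S1) gives $\|Z_{k+1}\|\le(1-\lambda_2\beta_k)\|Z_k\|+C\beta_k\gamma_k^2$. Lemma S1 yields $Z_k=O(\gamma_k^2)$. Take $k_1$ so large that, for $k\ge k_1$,
$$\|Z_k\|\le\gamma_k/2,\qquad h\alpha_k\le\tfrac12,\qquad\lambda_2\beta_k\ge2/(k+1).$$

**Step 2: stability of the reference trajectory.** Let $\Delta_k=\mathbf w_k-\mathbf w^\circ_k$. Up to time $k_1$, Lipschitz continuity bounds $\|\Delta_k\|$ independently of $\zeta$, uniformly over the permitted initial states.

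Define $\nu_{k_1}=0$ and $\nu_{k+1}=(1-h\alpha_k)\nu_k-\alpha_k\bar\xi_k$. By Lemma S3, there is $B$ such that $\|\nu_k\|\le B\gamma_k$ for all $k\ge k_1$, with probability at least $1-p$. We work on this event.

Suppose that $\|\Delta_k\|\le\zeta\gamma_k/5$ for $k_1\le k<m$. At these times, for $i=1,2$, the coordinates of $w_i(k)$ satisfy
$$\theta_iv\ge\tfrac3{10}\zeta\gamma_k>|u|.$$
Thus both $w_i(k)$ and $w_i^\circ(k)$ lie in the open cone on which $\theta_ig=u^2/2$. The average gradient difference between the two trajectories is then
$$\big(-h\bar\Delta_k^u+h\Delta_{k,1}^u+h\Delta_{k,2}^u,\ h\bar\Delta_k^v\big)=h\bar\Delta_k+h\big(\tilde\Delta_{k,1}^u+\tilde\Delta_{k,2}^u,\ 0\big).$$
Using $\tau_k=O(\gamma_k)$, we obtain
$$
\begin{aligned}
\|\tilde\Delta_{k+1}\|&\le(1-\lambda_2\beta_k)\|\tilde\Delta_k\|+C\beta_k\gamma_k(1+\zeta\gamma_{k_1}),\\
\|\bar\Delta_{k+1}-\nu_{k+1}\|&\le(1-h\alpha_k)\|\bar\Delta_k-\nu_k\|+2h\alpha_k\|\tilde\Delta_k\|.
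\end{aligned}
$$
Apply Lemma S1 to these two inequalities in turn. This gives
$$\|\Delta_m\|\le(C_1+C_2\zeta\gamma_{k_1})\gamma_m,$$
where $C_2$ is independent of $k_1$ and $\zeta$, and $C_1$ is independent of $\zeta$. Neither constant depends on $m$. We take $C_1$ large enough to cover $m=k_1$ as well.

Choose $k_1$ so that also $C_2\gamma_{k_1}\le1/10$, and then take $\zeta\ge10C_1$. Induction gives $\|\Delta_k\|\le\zeta\gamma_k/5$ for all $k\ge k_1$. Hence every $w_i(k)$ tends to zero.

On the chosen event all trajectories stay in one deterministic ball. We take the cutoff equal to one on a larger ball. ∎

## S5. Proof of Theorem 4

(a) Here $\gamma_k^2=O(\alpha_k)$. If $\tau_k$ is subcritical, then so is $\tau_k+\gamma_k$, and Theorem 1 applies. If $\tau_k$ is supercritical, then $\tau_k^2/\alpha_k\to\infty$. Thus $\gamma_k=O(\tau_k)$, and Theorem 2 with $c=0$ shows that the schedule is not safe.

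(b) If $\delta_1\le\delta_2/2\le\delta_3$, then $\tau_k+\gamma_k=O(\sqrt{\alpha_k})$ is subcritical, and Theorem 1 applies. Otherwise $\min\{\delta_3,\delta_2-\delta_1\}<\delta_2/2$, and there are two cases.

- If $\delta_3\le\delta_2-\delta_1$, then $\tau_k$ is supercritical and $\gamma_k=O(\tau_k)$, so Theorem 2 applies.
- If $\delta_3>\delta_2-\delta_1$, then $\delta_1>\delta_2/2$ and $\tau_k=O(\gamma_k)$, so Theorem 3 applies.

In both cases the schedule is not safe. ∎
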